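# Tethered Underdamped Langevin Dynamics Attain the Speed Limit of Lifted Samplers in Games with Log-Concave Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Underdamped Langevin descent–ascent is unstable unless friction dominates the coupling between the players, and large friction slows convergence. We determine how much of this slowdown is unavoidable, in continuous time and at the mean-field level. Let $B$ measure the coupling, and let $\alpha$ be the transport–entropy constant of the equilibrium. We first consider unit-speed Markov samplers that respond differentiably to the force and whose auxiliary variables have a target-independent conditional law. For $B\ge\alpha$, no pair of such samplers converges faster than rate $6\alpha/\sqrt B$ in all Gaussian bilinear games of coupling at most $B$. The direct underdamped dynamics achieve at most $2\alpha^{3/2}/B$. We then attain the first bound, up to a universal factor, by tying each particle to a heavy passive particle with a spring. For every convex–concave game with smooth log-concave Gibbs responses and constants $(\alpha,B)$, the tethered dynamics converge from any initial law of finite relative entropy, at a rate of order $\alpha/\sqrt{\alpha+B}$. Convergence holds in relative entropy and in Nikaido–Isoda error. The rate depends neither on the dimension nor on upper bounds for the players' own Hessians.

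## 1 Introduction

Momentum accelerates log-concave sampling. If the target has log-Sobolev constant $\alpha$, underdamped Langevin dynamics relax at rate $\sqrt\alpha$ in relative entropy (Lu, 2026). This acceleration extends to displacement-convex mean-field minimization (Monmarché, 2026).

Anonymous (2026) showed that games behave differently. Consider a bilinear game with curvature $\alpha$ and coupling $B$. Underdamped players with frictions $\gamma_x,\gamma_y$ are stable exactly when $\alpha\gamma_x\gamma_y>B^2$. That paper restores convergence with a double loop, which repeatedly restarts the samplers, runs them toward frozen responses, and mixes the results. Both available remedies are costly. Large friction makes the particles diffusive, and the double loop spends a full sampling run on each outer step. This leads to the question we study:

*How fast can two kinetic samplers converge when they play against each other, and which dynamics achieve that rate?*

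For games with log-concave responses, and for the samplers of Definition 1, the optimal rate has order $\alpha/\sqrt B$ when $B\ge\alpha$. In terms of $\kappa=B/\alpha$, the direct dynamics lose at least a factor of order $\kappa$ from the ballistic rate $\sqrt\alpha$. The unavoidable loss is $\sqrt\kappa$.

Our contributions are the following.

- **A speed limit.** Every pair of unit-speed lifted samplers has worst-case rate at most $6\alpha/\sqrt B$ over bilinear games (Thm. 1). The samplers may be nonlinear and may have any number of auxiliary variables. The direct underdamped dynamics miss this limit by a factor of order at least $\sqrt\kappa$ (Prop. 1).
- **Dynamics that attain it.** With one passive particle attached to each strategy particle, underdamped descent–ascent converges globally at a rate of order $\alpha/\sqrt{\alpha+B}$ in nonlinear games with log-concave responses (Thm. 2). The scheme uses no restarts and no mixtures of laws. For $B\lesssim\alpha$, its rate is ballistic.
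- **Few exchanges between the players.** The same guarantee holds when the opponent's law is refreshed only at discrete times. Accuracy $\varepsilon$ then takes a number of refreshes that is linear in $1+\kappa$, up to a logarithm (Cor. 1).

We do not analyze finite-particle approximations or numerical integrators, and our universal constants are far from optimized.

## 2 Related work

**Kinetic samplers for minimization.** Cao et al. (2023) proved the ballistic rate in $L^2$ for convex potentials. Eberle & Lörler (2024) showed that lifts of a reversible diffusion cannot improve on this order. Lu (2026) obtained the entropy version using a corrector built from an optimal transport map, and Monmarché (2026) extended it to mean-field minimization. Our Lemma 3 is a form of Lu's corrector estimate, with an arbitrary comparison law and a time-dependent potential. We include its proof.

**Langevin dynamics for minimax optimization.** Overdamped descent–ascent converges for strongly convex–concave payoffs (Conger et al., 2024; Cai et al., 2025). Without convexity it is locally stable (Seo et al., 2026; Wang & Chizat, 2026), but it can oscillate (Mourrat & Pillaud-Vivien, 2026).

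The closest work is Anonymous (2026). It proves the bilinear threshold and an $O(1/K)$ bound after $K$ outer steps for an underdamped version of the anchored scheme of Kim et al. (2024). That bound allows nonconvex potentials but requires bounded interactions. Our theorem allows unbounded interactions but requires log-concave responses.

**Auxiliary variables and feedback limits.** Quadratically coupled copies of the state appear in the proximal sampler (Lee et al., 2021) and in regularized first-order saddle flows (You & Mallada, 2021). Grimmer et al. (2023) showed that proximal smoothing turns interaction into curvature. Our tether uses the same device, and our contribution is its analysis for kinetic mean-field games.

The speed limit combines the fluctuation–dissipation relation (Kubo, 1966) with the conformal approach to gain margins (Tannenbaum, 1980). Related obstructions are known for first-order methods (Azizian et al., 2020) and for non-passive learning rules (Mabrok & Shamma, 2016; Abdelraouf et al., 2026).

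## 3 Notation and problem setting

### 3.1 Notation

We write $z=(x,y)\in\mathbb R^d$, with $d=d_x+d_y$. A law $m\in\mathcal P_2(\mathbb R^d)$ has marginals $\rho$ and $\sigma$, which are the two strategies. We write $\mathrm{KL}$ for relative entropy, $W_p$ for Wasserstein distances, and $\mathrm{Ent}(\rho)=\int\rho\log\rho$.

### 3.2 Problem setting

At temperature $\tau>0$, the game is
$$\min_\rho\max_\sigma E_\tau(\rho,\sigma),\qquad E_\tau(\rho,\sigma)=L(\rho,\sigma)+\tau\,\mathrm{Ent}(\rho)-\tau\,\mathrm{Ent}(\sigma).$$
Reference measures are absorbed into $L$. The Nikaido–Isoda error is
$$\mathrm{NI}_\tau(\rho,\sigma)=\sup_{\sigma'}E_\tau(\rho,\sigma')-\inf_{\rho'}E_\tau(\rho',\sigma).$$
We collect the two players' potentials in
$$U[m](z)=\frac{\delta L}{\delta\rho}(\rho,\sigma,x)-\frac{\delta L}{\delta\sigma}(\rho,\sigma,y).$$
The Gibbs response to $m$ is the product law $\widehat m\propto e^{-U[m]/\tau}$.

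**Assumption 1 (Convexity–concavity in the laws).** $L$ lies above its linearization in $\rho$ and below its linearization in $\sigma$.

Adding the four linearization inequalities for two laws $m,m'$ gives
$$\int (U[m]-U[m'])\,d(m-m')\ge0.\tag{1}$$

**Assumption 2 (Smooth log-concave responses).** Each $U[m]$ is convex and $C^\infty$. Its derivatives of each order at least two are bounded, uniformly in $m$. These bounds enter none of our rates or prefactors.

**Assumption 3 (Coupling).** For all $m,m'$, we have $\sup_z|\nabla U[m](z)-\nabla U[m'](z)|\le B\,W_2(m,m')$.

**Assumption 4 (Equilibrium).** There is a law $m^\star=\widehat{m^\star}$ and a constant $\alpha>0$ such that $\frac\alpha2W_2^2(m,m^\star)\le\tau\,\mathrm{KL}(m\mid m^\star)$ for all $m$.

For example, let $L=\iint f\,d\rho\,d\sigma$, where $f$ is smooth and $\alpha$-strongly convex–concave, with bounded derivatives of order at least two. Then all four assumptions hold with $B=\sup\|\nabla_x\nabla_yf\|_{\rm op}$; see Cai et al. (2025, Lemma 2) for the equilibrium. In general, strong convexity is not required.

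## 4 A speed limit for lifted samplers

The obstruction already appears in the scalar games
$$f_\beta(x,y)=\tfrac\alpha2x^2+\beta xy-\tfrac\alpha2y^2,\qquad 0\le\beta\le B.\tag{2}$$
They all satisfy Assumptions 1–4 with constants $(\alpha,B)$. For $\alpha=\tau$, they are the scalar bilinear games of Anonymous (2026).

Each player faces a potential $\frac\alpha2x^2-h(t)x$. Writing $a_t=\mathbb EX_t$ and $b_t=\mathbb EY_t$, the input is $h=-\beta b$ for the minimizer and $h=\beta a$ for the maximizer.

**Definition 1 (Unit-speed lifted sampler).** A sampler has a state space, a real position variable $X$ on that space, and a law $\Pi$ under which $X\sim\mathcal N(0,\tau/\alpha)$. It assigns a Markov evolution to each càdlàg input $h$. Transitions during $[s,t)$ depend only on the input during that interval, and the assignment commutes with time shifts. We require three properties.

1. *Exactness.* A constant input $h$ preserves $\Pi_h\propto e^{hX/\tau}\Pi$.
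2. *Unit speed.* In the stationary process with zero input, $\mathbb E|X_t-X_0|^2\le\tau t^2$.
3. *Differentiable response.* Start from $\Pi_{h_0}$ with input $h$. For every $T$, the map $(h_0,h)\mapsto(\mathbb EX_t)_{t\le T}$ is Fréchet differentiable at zero in the supremum norm.

Exactness says that the conditional law of the auxiliary variables, given the position, does not depend on the target. Unit speed fixes the time scale at that of underdamped Langevin dynamics.

The class contains underdamped Langevin dynamics with any friction, linear generalized Langevin dynamics, and randomized Hamiltonian Monte Carlo. In these examples the means solve linear equations. It excludes overdamped diffusions, which have infinite speed. It also excludes schemes that differentiate the force in time or store it in a filter whose stationary value depends on the target.

Let $C(t)=\frac\alpha\tau\mathbb E[X_0X_t]$ be the stationary autocorrelation at zero input. It determines the linear response.

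**Lemma 1 (Fluctuation–dissipation).** The function $C$ has a bounded continuous derivative. The differential in property 3 is
$$(h_0,h)\mapsto\frac1\alpha\Big(h_0C(t)-\int_0^tC'(t-s)h(s)\,ds\Big).$$

Now give each player a sampler. The two samplers may differ and may be tuned to $(\alpha,\tau,B)$, but they are fixed as $\beta$ varies.

We say that the pair *has rate $r>0$ up to coupling $B$* if the following holds for every $\beta\in[0,B]$. There is $A_\beta<\infty$ such that, for all small $(h_x,h_y)$, the coupled system started from $\Pi^x_{h_x}\otimes\Pi^y_{h_y}$ has a solution with continuous means satisfying
$$|a_t|+|b_t|\le A_\beta(|h_x|+|h_y|)e^{-rt},\qquad t\ge0.\tag{3}$$
This requires only local convergence of the means, with an arbitrary prefactor.

**Theorem 1 (Speed limit).** Let $B\ge\alpha$. If a pair of unit-speed lifted samplers has rate $r$ up to coupling $B$, then
$$r\le 6\alpha/\sqrt B.$$

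**Proposition 1 (Friction alone is suboptimal).** If the direct underdamped dynamics, with any frictions $\gamma_x,\gamma_y>0$, have rate $r$ up to coupling $B>0$, then $r\le2\alpha^{3/2}/B$.

The proofs are in Sec. A.

## 5 Tethered underdamped Langevin descent–ascent

### 5.1 The dynamics

Each strategy particle is joined by a spring to a passive particle $P$ of mass $M$. The passive particle does not feel the payoff. Throughout, we fix
$$\gamma^2\ge\max\{\alpha,20B\},\qquad k=100\gamma^2,\qquad M=10^6.\tag{4}$$

**Algorithm 1: Tethered underdamped descent–ascent**

**Input:** an initial law $\mu_0$ for $(Z,P,V,V^P)$, and a refresh interval $\delta\in\{0\}\cup\{1/(j\gamma):j=1,2,\dots\}$.

Set $\theta(t)=\delta\lfloor t/\delta\rfloor$, or $\theta(t)=t$ if $\delta=0$. With $m_t=\mathrm{Law}(Z_t)$ and independent Brownian motions $\mathcal B,\mathcal B'$, run
$$\begin{aligned}
dZ&=V\,dt,& dV&=\big(-\gamma V-\nabla U[m_{\theta(t)}](Z)-k(Z-P)\big)dt+\sqrt{2\gamma\tau}\,d\mathcal B,\\
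dP&=V^Pdt,& dV^P&=\big(-\gamma V^P-\tfrac kM(P-Z)\big)dt+\sqrt{2\gamma\tau/M}\,d\mathcal B'.
\end{aligned}$$

**Output:** the marginals $(\rho_t,\sigma_t)$ of $m_t$.

Since $U[m]$ is additive in $(x,y)$, each player runs its own coordinates. For a frozen potential $U$, the invariant law is
$$\Pi_U\propto\exp\Big(-\tfrac1\tau\big[U(z)+\tfrac k2|z-p|^2+\tfrac12|v|^2+\tfrac M2|v^P|^2\big]\Big).$$
Its $z$-marginal is proportional to $e^{-U/\tau}$, so the tether introduces no bias. We write $U^\star=U[m^\star]$ and $\Pi^\star=\Pi_{U^\star}$, and let $\mu_t$ be the law of the full state.

### 5.2 Convergence of the tethered dynamics

**Theorem 2 (Global convergence).** Under Assumptions 1–4 and (4), let $\mathrm{KL}(\mu_0\mid\Pi^\star)<\infty$. For every admissible $\delta$ and all $t\ge0$,
$$\mathrm{KL}(\mu_t\mid\Pi^\star)\le\frac{4M\gamma^2}{\alpha}\exp\Big(-\frac{\alpha t}{8M\gamma}\Big)\mathrm{KL}(\mu_0\mid\Pi^\star),\tag{5}$$
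$$\mathrm{NI}_\tau(\rho_t,\sigma_t)\le\tau(1+B/\alpha)^2\,\mathrm{KL}(\mu_t\mid\Pi^\star).\tag{6}$$
In particular, $\gamma^2=\alpha+20B$ gives a rate of at least $c\,\alpha/\sqrt{\alpha+B}$, where $c>0$ is universal.

The proof is in Sec. B. The usual entropy estimate bounds the opponent's force by $B\,W_2(m_t,m^\star)$, which requires $\alpha\gamma^2\gtrsim B^2$.

We use a different entropy. It compares the law of $Z$ given $P$ with the *current* response, and the law of $P$ with the *equilibrium*. The first part is controlled by the dissipation over a time $1/\gamma$. The second part feels the opponent only through the spring. The force transmitted by the spring is bounded by relative entropies, with no factor $1/\alpha$.

**Remark 1 (Optimality).** For $\delta=0$, Algorithm 1 satisfies Definition 1 in the games (2). By Assumption 4 and (5), it satisfies (3) with $r=\alpha/(16M\gamma)$. Theorems 1 and 2 therefore match up to a universal factor when $B\ge\alpha$.

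When $B\le\alpha$, the choice $\gamma^2=\alpha+20B$ gives relaxation time $O(\alpha^{-1/2})$. This order is also optimal. Unit speed gives $C(t)\ge1-\alpha t^2/2$, so even at $\beta=0$ an infinitesimal displacement is not halved before time $\alpha^{-1/2}$.

### 5.3 Coupling and the number of exchanges

The number of times the players read each other's laws does not depend on the unit of time. Taking $t=n/\gamma$ in Theorem 2 gives the following bound.

**Corollary 1.** In the setting of Theorem 2, let $\kappa=B/\alpha$, $\gamma^2=\alpha+20B$ and $\delta=1/\gamma$. Then $\mathrm{NI}_\tau\le\varepsilon$ after $n$ refresh intervals whenever
$$n\ge8M(1+20\kappa)\log\frac{4M(1+20\kappa)(1+\kappa)^2\,\tau\,\mathrm{KL}(\mu_0\mid\Pi^\star)}{\varepsilon}.$$

For comparison, consider anchored best response with exact responses and outer step $s$ in the game $f_B$. Each step multiplies $a^2+b^2$ by
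$$(1-s)^2+s^2\kappa^2\ge\frac{\kappa^2}{1+\kappa^2}$$
(cf. Anonymous, 2026, Prop. 1). For $\kappa\ge1$, it therefore needs order $\kappa^2\log(1/\varepsilon)$ rounds.

Linear dependence on $\kappa$ is the optimal order for first-order methods in finite-dimensional bilinear problems (Zhang et al., 2022). Extragradient schemes achieve linear dependence in regularized matrix games, using exact Gibbs updates (Cen et al., 2021). In Corollary 1, a round lasts only a fraction of order $(1+\kappa)^{-1/2}$ of the sampling time $\alpha^{-1/2}$.

## 6 Conclusion

For unit-speed lifted samplers in convex–concave games with log-concave responses, coupling costs a factor of order $\sqrt{1+B/\alpha}$ relative to ballistic sampling. Tuning the friction cannot achieve this order, but one tether per particle does. Finite-particle guarantees, discretizations that preserve the rate, and non-log-concave responses are not addressed here.

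## References

- H. Abdelraouf, V. Gupta, J. S. Shamma. Stabilization limits of payoff-based higher-order replicator dynamics. arXiv:2608.15308, 2026.
- Anonymous. Stability of underdamped Langevin dynamics in distributional minimax optimization. Under review, 2026.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Y. Cai, S. Mitra, X. Wang, A. Wibisono. On the convergence of min-max Langevin dynamics and algorithm. COLT, 2025.
- Y. Cao, J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 2023.
- S. Cen, Y. Wei, Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. NeurIPS, 2021.
- L. Conger, F. Hoffmann, E. Mazumdar, L. Ratliff. Coupled Wasserstein gradient flows for min-max and cooperative games. Preprint, 2024.
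- A. Eberle, F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. *Probab. Theory Related Fields*, 2024.
- B. Grimmer, H. Lu, P. Worah, V. Mirrokni. The landscape of the proximal point method for nonconvex–nonconcave minimax optimization. *Math. Program.*, 2023.
- J. Kim, K. Yamamoto, K. Oko, Z. Yang, T. Suzuki. Symmetric mean-field Langevin dynamics for distributional minimax problems. ICLR, 2024.
- R. Kubo. The fluctuation-dissipation theorem. *Rep. Prog. Phys.*, 1966.
- R.-A. Lascu, M. Majka, Ł. Szpruch. Entropic mean-field min–max problems via best response flow. *Appl. Math. Optim.*, 2025.
- Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
- J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.
- M. Mabrok, J. S. Shamma. Passivity analysis of higher order evolutionary dynamics and population games. arXiv:1609.04952, 2016.
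- P. Monmarché. Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186, 2026.
- J.-C. Mourrat, L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.
- G. Seo, M. Shin, P. Monmarché, B. Choi. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564, 2026.
- A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 1980.
- C. Villani. *Topics in Optimal Transportation*. AMS, 2003.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- G. Wang, L. Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.
- P. You, E. Mallada. Saddle flow dynamics: observable certificates and separable regularization. ACC, 2021.
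- J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

## A Proofs for the speed limit

### A.1 Proof of Lemma 1

The function $C$ is positive definite, and unit speed gives
$$0\le1-C(t)\le\alpha t^2/2.\tag{7}$$
Its spectral measure therefore has a finite second moment, so $C'$ is bounded and continuous.

Let $\mathcal D(h_0,h)$ denote the differential. Differentiating the initial tilt gives
$$\mathcal D(1,0)(t)=\mathbb E[X_0X_t]/\tau=C(t)/\alpha.$$
Exactness gives $\mathcal D(1,1)=1/\alpha$. By linearity, $\mathcal D(0,1)=(1-C)/\alpha$.

A process started from $\Pi$ stays stationary until the input is switched on. Hence
$$\mathcal D(0,\mathbf 1_{[s,\infty)})(t)=\mathbf 1_{t\ge s}\,(1-C(t-s))/\alpha.$$
This proves the formula for step inputs. These are uniformly dense among càdlàg inputs on $[0,T]$, and $\mathcal D$ is bounded. ∎

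### A.2 Proof of Theorem 1

**Linearization.** Take $(h_x,h_y)=\epsilon(e_x,e_y)$, where $(e_x,e_y)$ is $(1,0)$ or $(0,1)$. By (3), both inputs are $O(\epsilon)$. By Lemma 1, the means divided by $\epsilon$ solve
$$\alpha a=e_xC_x+\beta\,C_x'*b,\qquad \alpha b=e_yC_y-\beta\,C_y'*a,\tag{8}$$
up to an error that tends to zero locally uniformly. By Grönwall's inequality, they converge to the unique solution of (8). That solution is therefore $O(e^{-rt})$.

Taking $\beta=0$ shows that $C_x$ and $C_y$ are $O(e^{-rt})$. All these functions thus have holomorphic Laplace transforms, denoted by tildes, on
$$\mathbb H=\{\lambda:\operatorname{Re}\lambda>-r\}.$$

**An omitted slit.** Put $\chi_i(\lambda)=1-\lambda\widetilde C_i(\lambda)$. For $\operatorname{Re}\lambda>0$, this is the transform of $-C_i'$. Transforming (8) for the two choices of $(e_x,e_y)$ gives, respectively,
$$(\alpha^2+\beta^2\chi_x\chi_y)\,\widetilde a=\alpha\widetilde C_x,\qquad(\alpha^2+\beta^2\chi_x\chi_y)\,\widetilde b=\alpha\widetilde C_y.$$
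Both identities extend to $\mathbb H$ by analytic continuation.

Suppose the common factor vanishes at some point of $\mathbb H$. Then $\widetilde C_x=\widetilde C_y=0$ there, so $\chi_x=\chi_y=1$. The factor then equals $\alpha^2+\beta^2$, a contradiction. Therefore
$$\alpha^2+\beta^2\chi_x\chi_y\ne0\quad\text{on }\mathbb H,\text{ for every }\beta\in[0,B].\tag{9}$$
With $\kappa=B/\alpha$, it follows that $1+\kappa^2\chi_x\chi_y$ omits $(-\infty,0]$. Its principal square root $p$ is holomorphic on $\mathbb H$ and has positive real part.

**Harnack's inequality.** We have $p(0)=\sqrt{1+\kappa^2}$. For real $s>0$, (7) gives
$$0\le\chi_i(s)=s\int_0^\infty e^{-st}(1-C_i(t))\,dt\le\alpha/s^2.$$
The points $0$ and $s$ lie on a normal to $\partial\mathbb H$, at distances $r$ and $r+s$ from it. Harnack's inequality for $\operatorname{Re}p$ in the half-plane yields
$$\sqrt{1+\kappa^2}\le\Big(1+\frac sr\Big)p(s)\le\Big(1+\frac sr\Big)\sqrt{1+B^2/s^4}.$$
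Choose $s=2\sqrt B$. For $\kappa\ge1$,
$$\frac sr\ge\frac4{\sqrt{17}}\sqrt{1+\kappa^2}-1\ge\frac\kappa3.$$
Thus $r\le6\sqrt B/\kappa=6\alpha/\sqrt B$. ∎

### A.3 Proof of Proposition 1

For underdamped dynamics, $\chi_i(\lambda)=\alpha/(\lambda^2+\gamma_i\lambda+\alpha)$. The derivation of (9) did not use $B\ge\alpha$. Hence
$$(\lambda^2+\gamma_x\lambda+\alpha)(\lambda^2+\gamma_y\lambda+\alpha)+B^2$$
has no root with nonnegative real part. The Routh–Hurwitz criterion gives $\alpha\gamma_x\gamma_y>B^2$, as in Anonymous (2026, Thm. 1). So one of the frictions satisfies $\gamma_i>B/\sqrt\alpha$.

The polynomial $\lambda^2+\gamma_i\lambda+\alpha$ always has a root with real part at least $-2\alpha/\gamma_i$. Since $\chi_i$ has no pole in $\mathbb H$, we obtain $r\le2\alpha/\gamma_i\le2\alpha^{3/2}/B$. ∎

## B Proofs for the tethered dynamics

We use the following standard facts (Bakry et al., 2014; Villani, 2003, 2009).

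- **(F1)** A $k$-strongly log-concave law has covariance at most $k^{-1}\mathrm{Id}$ and satisfies $W_2^2\le2\,\mathrm{KL}/k$. Relative to a standard Gaussian, KL is at most half the relative Fisher information.
- **(F2)** The inequality $W_2^2(\cdot,\nu)\le2\Lambda\,\mathrm{KL}(\cdot\mid\nu)$ tensorizes. It implies $\log\int e^g\,d\nu\le\int g\,d\nu+\Lambda\,\mathrm{Lip}(g)^2/2$.
- **(F3)** Between densities $\pi,\pi'\in\mathcal P_2$, the optimal map is $\nabla\psi$ for a convex function $\psi$. Its distributional Hessian dominates its Alexandrov Hessian $\nabla^2\psi$. Moreover, $\pi=(\pi'\circ\nabla\psi)\det\nabla^2\psi$ holds $\pi$-almost everywhere.

### B.1 Normalization and regularity

Multiply time by $\gamma$, positions by $\gamma/\sqrt\tau$, velocities by $1/\sqrt\tau$, and potentials by $1/\tau$. This divides $\alpha$, $B$ and $k$ by $\gamma^2$. We may therefore assume
$$\tau=\gamma=1,\qquad\alpha\le1,\qquad B\le1/20,\qquad k=100.$$
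Set $q=\sqrt M\,p$ and $\xi=(z,q)$, and let $v\in\mathbb R^{2d}$ now denote the velocity of $\xi$. Algorithm 1 becomes unit-friction underdamped Langevin dynamics with the convex potential
$$\mathcal U_t(\xi)=U_t(z)+\tfrac k2\big|z-q/\sqrt M\big|^2,\qquad U_t=U[m_{\theta(t)}].$$
For any potential $U=U[m]$, define $\mathcal U$ in the same way.

Call a phase law $\mu$ *regular* if $\log(d\mu/d\Pi^\star)$ is smooth, with bounded derivatives of every order at least one. Until Sec. B.5, we assume that $\delta>0$ and that $\mu_0$ is regular.

**Lemma 2.** The laws $\mu_t$ are regular, with bounds that are locally uniform in time.

*Proof.* By Assumptions 2 and 3, each $U[m]-U^\star$ has bounded derivatives of every order at least one. Regularity may therefore be tested against any $\Pi_U$.

On an interval with frozen potential $U$, the density $h_t=d\mu_t/d\Pi_U$ satisfies $h_t=\mathbb E[h_0\circ\Xi_t]$. Here $\Xi$ is the stochastic flow of the adjoint dynamics
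$$d\xi=-v\,dt,\qquad dv=(\nabla\mathcal U-v)\,dt+\sqrt2\,d\mathcal B.$$
The noise is additive and the drift has bounded derivatives. Hence all derivatives of $\Xi_t$ have deterministic bounds on finite time intervals. The estimates $|\nabla^jh_0|\le c_jh_0$ then imply $|\nabla^jh_t|\le c_j'h_t$, which bound the derivatives of $\log h_t$. Repeat this on each refresh interval. ∎

Let $\pi_t$ be the law of $\xi$ at time $t$, and let $\pi^\star$ be its law under $\Pi^\star$. Let $u_t(\xi)$ and $\Theta_t(\xi)$ be the conditional mean and covariance of $v$ given $\xi$.

By Lemma 2, the conditional velocity laws are uniformly log-Lipschitz tilts of the standard Gaussian $g$. Thus $u_t$, $\Theta_t$ and their spatial derivatives are bounded. Also, $\pi_t$ is positive with sub-Gaussian tails, and $\nabla\log\pi_t$ grows at most linearly. These bounds justify the differentiations below.

Define
$$K_t=\mathrm{KL}(\mu_t\mid\pi_t\otimes g),\qquad I_t=\int|\nabla_v\log(\mu_t/g)|^2\,d\mu_t,$$
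$$F_U(\pi)=\int\mathcal U\,d\pi+\mathrm{Ent}(\pi),\qquad H_U(t)=K_t+F_U(\pi_t).$$
Gaussians maximize differential entropy at fixed covariance. Together with (F1), this gives
$$\int\big(|u_t|^2+\operatorname{tr}\Theta_t-2d-\log\det\Theta_t\big)\,d\pi_t\le2K_t\le I_t.\tag{10}$$
In particular, $\|u_t\|^2_{L^2(\pi_t)}\le2K_t$.

Up to a constant, $H_U(t)$ equals $\mathrm{KL}(\mu_t\mid\Pi_U)$. For a fixed potential $U$, the entropy dissipation identity reads
$$H_U'(t)=-I_t+\int\nabla_\xi(U-U_t)\cdot u_t\,d\pi_t.\tag{11}$$

### B.2 A second-order variational inequality

**Lemma 3.** Let $\pi'\in\mathcal P_2(\mathbb R^{2d})$ have finite entropy, and set $\varphi(t)=\frac12W_2^2(\pi_t,\pi')$. Then $\varphi$ is locally semiconcave, and its right derivative satisfies $|\varphi'_+|\le2\sqrt{\varphi K_t}$. In the sense of measures,
$$\varphi''+\varphi'\le F_{U_t}(\pi')-F_{U_t}(\pi_t)+2K_t.\tag{12}$$

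*Proof.* The first two velocity moments of the Fokker–Planck equation give $\partial_t\pi+\nabla\cdot(\pi u)=0$ and
$$\mathsf a:=\partial_tu+(u\cdot\nabla)u=-u-\nabla\mathcal U_t-\pi^{-1}\nabla\cdot(\pi\Theta).$$
The flow $\Psi_{t,s}$ of $u$ carries $\pi_t$ to $\pi_s$. Hence, for $t\le s$,
$$W_2(\pi_t,\pi_s)\le\int_t^s\|u_r\|_{L^2(\pi_r)}\,dr.\tag{13}$$

Fix $t$, and let $T=\nabla\psi$ be the optimal map from $\pi_t$ to $\pi'$. Then
$$\varphi(s)\le\tfrac12\|\Psi_{t,s}-T\|^2_{L^2(\pi_t)},$$
with equality at $s=t$. The field $u$ is continuous across refresh times, and $\mathsf a$ grows at most linearly. The right side therefore has a Lipschitz derivative in $s$, with locally uniform bounds.

It follows that $\varphi$ is locally semiconcave, so the singular part of $\varphi''$ is nonpositive. The bound on $\varphi'_+$ follows from (13) and (10). At almost every $t$,
$$\varphi'=\int(\xi-T)\cdot u\,d\pi,\qquad\varphi''\le\int\big(|u|^2+(\xi-T)\cdot\mathsf a\big)\,d\pi.$$

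The friction term in $\mathsf a$ contributes $-\varphi'$. By convexity, the potential term contributes at most $\int\mathcal U_t\,d(\pi'-\pi)$.

For the remaining term, integrate by parts against cutoffs. The cutoff errors vanish because $T\in L^2(\pi)$ and $\Theta$ is bounded. By (F3),
$$-\int(\xi-T)\cdot\nabla\cdot(\pi\Theta)\,d\xi\le\int\big(\operatorname{tr}\Theta-\operatorname{tr}(\Theta\nabla^2\psi)\big)\,d\pi.$$
Apply $\lambda\ge1+\log\lambda$ to the eigenvalues of $\Theta^{1/2}\nabla^2\psi\,\Theta^{1/2}$. This gives
$$\operatorname{tr}(\Theta\nabla^2\psi)\ge2d+\log\det\Theta+\log\det\nabla^2\psi.$$
By (F3), $\int\log\det\nabla^2\psi\,d\pi=\mathrm{Ent}(\pi)-\mathrm{Ent}(\pi')$. Summing the contributions and using (10) proves (12). ∎

### B.3 Conditional equilibration

Write $\bar\pi$ for the $q$-marginal of $\pi$. Define
$$\Phi_U(q)=-\log\int e^{-\mathcal U(z,q)}\,dz,\qquad\nu_U(dz\mid q)=e^{\Phi_U(q)-\mathcal U(z,q)}\,dz,$$
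$$A_U(\pi)=\mathrm{KL}(\pi\mid\bar\pi\,\nu_U).$$
Then
$$F_U(\pi)=A_U(\pi)+\int\Phi_U\,d\bar\pi+\mathrm{Ent}(\bar\pi).\tag{14}$$
Each $\nu_U(\cdot\mid q)$ is $k$-strongly log-concave. By (F1),
$$W_2^2(\pi,\bar\pi\nu_U)\le\int W_2^2\big(\pi(\cdot\mid q),\nu_U(\cdot\mid q)\big)\,d\bar\pi\le\frac{2A_U(\pi)}k.\tag{15}$$

We also need to change the reference potential. Suppose that $U'-U$ is $\ell$-Lipschitz. Jensen's inequality gives $\Phi_{U'}-\Phi_U\ge\int(U'-U)\,d\nu_{U'}$. Therefore
$$A_{U'}(\pi)-A_U(\pi)\le\int(U'-U)\,d(\pi-\bar\pi\nu_{U'})\le\ell\sqrt{2A_{U'}(\pi)/k}.\tag{16}$$
By Young's inequality,
$$A_{U'}(\pi)\le2A_U(\pi)+2\ell^2/k.\tag{17}$$

Now fix a window $J=[n,n+1]$, where $n\ge0$ is an integer. Its endpoints are refresh times. Set
$$D=\int_JI_t\,dt.$$
By (10) and (13), the curve $(\pi_t)_{t\in J}$ has $W_2$-length at most $\sqrt D$.

Call $U[m_r]$, for $r\in J$, a *window potential*. Each $U_t$ with $t\in J$ is one. By Assumption 3, two window potentials differ by a $B\sqrt D$-Lipschitz function. For any window potential $U$ and any $s,t\in J$, identity (11) therefore gives
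$$|H_U(t)-H_U(s)|\le(1+B)D,\qquad H_U(n+1)-H_U(n)\le-(1-B)D.\tag{18}$$

**Lemma 4.** For every window potential $U$ and every $s\in J$,
$$K_s+A_U(\pi_s)\le25D.$$

*Proof.* Take $\pi'=\bar\pi_s\nu_U$ in Lemma 3. Write $A=A_U(\pi_s)$ and $w=W_2(\pi_s,\pi')$. By (14) and (15),
$$H_U(s)-F_U(\pi')=K_s+A,\qquad w^2\le A/50.$$
Throughout $J$, we have $W_2(\pi_t,\pi')\le w+\sqrt D$. Replacing $U_t$ by $U$ in (12) thus costs at most $B\sqrt D(w+\sqrt D)$. Using (18), we obtain on $J$
$$K_s+A\le(1+B)D+B\sqrt D(w+\sqrt D)+3K_t-\varphi''-\varphi'.$$

Integrate this against $\zeta(n+t)=30t^2(1-t)^2$, for $t\in[0,1]$. Both $\zeta$ and $\zeta'$ vanish at the endpoints, and
$$\int\zeta=1,\qquad0\le\zeta\le2,\qquad\int|\zeta''-\zeta'|\le\frac{40}{\sqrt3}+\frac{15}4<27.$$
By (10), $3\int\zeta K_t\le3D$. Since $\zeta''-\zeta'$ has integral zero and $0\le\varphi\le w^2+D$,
$$-\int\zeta\,(\varphi''+\varphi')=-\int(\zeta''-\zeta')\,\varphi\le13.5\,(w^2+D).$$
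With $B\le1/20$, these bounds give
$$K_s+A\le14w^2+18D\le0.28A+18D.$$
Hence $0.72(K_s+A)\le18D$, which is the claim. ∎

### B.4 The Lyapunov function

From now on, $\varphi(t)=\frac12W_2^2(\pi_t,\pi^\star)$. Put
$$S_t=\mathrm{KL}(\pi_t\mid\pi^\star)=A_{U^\star}(\pi_t)+\mathrm{KL}(\bar\pi_t\mid\bar\pi^\star),\qquad\bar S=\int_JS_{\theta(t)}\,dt.$$
Recall that $U_n=U[m_n]$, and define
$$\mathcal E_n=K_n+A_{U_n}(\pi_n)+\mathrm{KL}(\bar\pi_n\mid\bar\pi^\star).$$

**Lemma 5.** We have
$$\mathcal E_{n+1}-\mathcal E_n\le-0.81D+0.01\bar S,\qquad\mathcal E_n\le27D+2\bar S.$$

*Proof.* Let $G=\Phi_{U_n}-\Phi_{U^\star}$ and $\eta=\sqrt{k/M}=1/100$. If $\bar z_U(q)$ is the mean of $\nu_U(\cdot\mid q)$, then
$$\nabla G=-\frac k{\sqrt M}(\bar z_{U_n}-\bar z_{U^\star}),\qquad\nabla^2\Phi_U=\eta^2\big(\mathrm{Id}-k\operatorname{Cov}\nu_U\big).$$
By (F1), $0\preceq\nabla^2\Phi_U\preceq\eta^2\mathrm{Id}$. Thus $\nabla G$ is $\eta^2$-Lipschitz.

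Fix $s\in J$, and compare both means with the mean of $\pi_s(\cdot\mid q)$. By (15) and Lemma 4,
$$\|\nabla G\|_{L^2(\bar\pi_s)}\le\sqrt2\,\eta\Big(\sqrt{A_{U_n}(\pi_s)}+\sqrt{A_{U^\star}(\pi_s)}\Big)\le\sqrt2\,\eta\big(5\sqrt D+\sqrt{S_s}\big).$$
Let $t\le s\le t'$ lie in $J$. Expand $G$ along optimal couplings from $\bar\pi_s$ to $\bar\pi_t$ and to $\bar\pi_{t'}$. The two transport distances sum to at most $\sqrt D$, so
$$\Big|\int G\,d(\bar\pi_{t'}-\bar\pi_t)\Big|\le\|\nabla G\|_{L^2(\bar\pi_s)}\sqrt D+\frac{\eta^2D}2\le\frac{9D+S_s}{100}.\tag{19}$$

For $t\in J$, define
$$e(t)=K_t+A_{U_n}(\pi_t)+\mathrm{KL}(\bar\pi_t\mid\bar\pi^\star).$$
Then $e(n)=\mathcal E_n$. By (14), $e(t)=H_{U_n}(t)-\int G\,d\bar\pi_t$ up to a constant. Hence (18) and (19) give
$$e(n+1)-\mathcal E_n\le-(1-B)D+\frac{9D+S_s}{100}.$$
Changing the reference from $U_n$ to $U_{n+1}$ is controlled by (16) and Lemma 4:
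$$\mathcal E_{n+1}-e(n+1)\le B\sqrt D\,\sqrt{50D/k}\le BD.$$
Add these two inequalities, take $s=\theta(t)$, and average over $t\in J$. Since $B\le1/20$, this proves the first claim.

For the second claim, Lemma 4 gives $e(s)\le25D+S_s$. By (18) and (19),
$$\mathcal E_n\le e(s)+(1+B)D+\frac{9D+S_s}{100}\le27D+2S_s.$$
Average in the same way. ∎

**Lemma 6.** We have $\big[\varphi'_++\varphi\big]_n^{n+1}\le-\bar S+\frac52D$.

*Proof.* Fix $t\in J$ and write $\theta=\theta(t)$. The potential equals $U_t=U[m_\theta]$ throughout $[\theta,t]$. Thus (11) gives
$$F_{U_t}(\pi_t)\ge F_{U_t}(\pi_\theta)-D-K_t.$$
The monotonicity (1) gives
$$F_{U_t}(\pi_\theta)-F_{U_t}(\pi^\star)=S_\theta+\int(U[m_\theta]-U^\star)\,d(m_\theta-m^\star)\ge S_\theta.$$
Lemma 3 with $\pi'=\pi^\star$ now yields $\varphi''+\varphi'\le-S_{\theta(t)}+D+3K_t$. Integrate over $(n,n+1]$ and use (10). ∎

### B.5 Proof of Theorem 2

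**Contraction.** Set
$$\mathcal L_n=\varphi'_+(n)+\varphi(n)+4\mathcal E_n.$$
By Lemma 3, $|\varphi'_+(n)|\le\varphi(n)/2+2K_n$. Since $K_n\le\mathcal E_n$,
$$\tfrac12\varphi(n)+2\mathcal E_n\le\mathcal L_n\le\tfrac32\varphi(n)+6\mathcal E_n.\tag{20}$$
Lemmas 5 and 6 give
$$\mathcal L_{n+1}-\mathcal L_n\le-0.96\bar S-0.74D\le-\tfrac12(\bar S+D).\tag{21}$$

Under $\pi^\star$, we have $\xi=(Z,\sqrt M(Z+N/\sqrt k))$, where $Z\sim m^\star$ and $N$ is an independent standard Gaussian. Apply (F2) to $(\sqrt\alpha Z,N)$ and then use this linear map. We obtain
$$W_2^2(\pi,\pi^\star)\le2\Lambda\,\mathrm{KL}(\pi\mid\pi^\star),\qquad\Lambda=\frac{1+M}\alpha+\frac Mk\le\frac{1.02M}\alpha.$$
For $s\in J$, it follows that
$$\varphi(n)\le W_2^2(\pi_s,\pi^\star)+D\le2\Lambda S_s+D.$$
Take $s=\theta(t)$ and average over $t\in J$. By (20) and Lemma 5,
$$\mathcal L_n\le(3\Lambda+164)(\bar S+D)\le\frac{4M}\alpha(\bar S+D).$$
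Combining this with (21) gives
$$\mathcal L_{n+1}\le\Big(1-\frac\alpha{8M}\Big)\mathcal L_n.\tag{22}$$

**Relative entropy.** Write $R_t=\mathrm{KL}(\mu_t\mid\Pi^\star)=K_t+S_t$. The function $U_n-U^\star$ is $B\sqrt{2\varphi(n)}$-Lipschitz. Applying (17) in both directions gives
$$R_n\le2\mathcal E_n+10^{-4}\varphi(n),\qquad\mathcal E_n\le2R_n+10^{-4}\varphi(n).$$
By (20) and $\varphi(0)\le\Lambda R_0$,
$$R_n\le\mathcal L_n,\qquad\mathcal L_0\le2\varphi(0)+12R_0\le\frac{3M}\alpha R_0.$$

For $t\in J$, identity (11) gives
$$R_t'\le-I_t+B\,W_2(m_{\theta(t)},m^\star)\sqrt{I_t}\le\tfrac14B^2W_2^2(m_{\theta(t)},m^\star).$$
By (20) and (21), the squared distance is at most $4\varphi(n)+2D\le12\mathcal L_n$. Thus $R_t\le1.01\mathcal L_n$ on $J$. Together with (22), this yields
$$R_t\le\frac{4M}\alpha e^{-\alpha t/(8M)}R_0,$$
which is (5) in normalized units.

**General initial laws and $\delta=0$.** Let $R_0<\infty$. Then $\mu_0$ has a finite second moment, since $\Pi^\star$ has sub-Gaussian tails. Truncate $d\mu_0/d\Pi^\star$ in height and support, mollify it, add a small positive constant, and normalize. This produces regular laws that converge to $\mu_0$ in $W_2$, with relative entropies converging to $R_0$.

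By Assumptions 2 and 3, the drift is Lipschitz in the state and in the law. Synchronous coupling and Grönwall's inequality show that the corresponding solutions converge in $W_2$ on bounded time intervals. The same argument gives convergence as $\delta\to0$. Since KL is lower semicontinuous, (5) passes to both limits.

**Nikaido–Isoda error.** Under Assumption 1, linearizing $L$ bounds $\mathrm{NI}_\tau/\tau$ by the sum of the two relative entropies to the Gibbs responses (Lascu et al., 2025, Lemma 3.4). Since $\widehat m$ is a product law, that sum is at most $\mathrm{KL}(m\mid\widehat m)$.

In normalized units, let $w=W_2(m,m^\star)$ and $\Delta=U[m]-U^\star$. The function $\Delta$ is $Bw$-Lipschitz. By (F2) and Assumption 4,
$$\begin{aligned}
\mathrm{KL}(m\mid\widehat m)&=\mathrm{KL}(m\mid m^\star)+\int\Delta\,dm+\log\int e^{-\Delta}\,dm^\star\\
&\le\mathrm{KL}(m\mid m^\star)+Bw^2+\frac{B^2w^2}{2\alpha}\\
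&\le(1+B/\alpha)^2\,\mathrm{KL}(m\mid m^\star).
\end{aligned}$$
Data processing gives $\mathrm{KL}(m_t\mid m^\star)\le R_t$. Undoing the normalization proves (5) and (6). ∎
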